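# Comparison of approximate proximal point algorithms with arbitrary parallel algorithms for strongly monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximate proximal point algorithms (APPA) gain one bit of accuracy every $O(\kappa)$ iterations on a strongly monotone linear complementarity problem (LCP) with condition number $\kappa$. For a symmetric matrix, accelerated methods need $O(\sqrt\kappa)$. We ask whether an algorithm that reads the whole matrix, and may solve linear systems, can be faster in parallel.

We prove that any Boolean circuit of size $S$ and depth $D$ can be evaluated by solving one sparse LCP of dimension $2^{O(\log^3S)}$ to constant accuracy. The LCP has $\kappa=O(D\log^5S)$, or is symmetric with $\sqrt\kappa=O(D\log^5S)$.

Allow quasi-polynomial work, and ignore factors polylogarithmic in the input length. Then parallel time $\kappa^a$ for LCP, $\kappa^{a/2}$ for symmetric LCP and $D^a$ for circuit evaluation are equivalent. If one exponent $a<1$ is attainable, so is every $a>0$. Hence the classical exponents $1$ and $1/2$ are optimal in this model, unless every polynomial-time problem can be solved in it in time $O(n^\delta)$ for every $\delta>0$.

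**Key words:** Approximate proximal point algorithm, Monotone variational inequality, Linear complementarity problem, Condition number, Parallel complexity

## INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be closed and convex, and let $F$ be continuous and monotone. The variational inequality asks for $x^*\in\Omega$ with

$$(x-x^*)^{\rm T}F(x^*)\ge0,\qquad\forall x\in\Omega.\tag{1}$$

Tao (2007), building on (He *et al.*, 2004), compared two approximate versions of the proximal point algorithm (Rockafellar, 1976). From $u\in\Omega$ and $\beta>0$, both compute a predictor $\tilde v$ and an error $\xi$ such that

$$\tilde v=P_\Omega[u-\beta F(\tilde v)+\xi],\tag{2}$$

$$|(u-\tilde v)^{\rm T}\xi|\le\nu\|u-\tilde v\|^2,\qquad\|\xi\|\le\mu\|u-\tilde v\|,\tag{3}$$

where $0<\nu<1\le\mu$. With $d=u-\tilde v+\xi$, the corrections of Algorithms I and II are

$$u^+_{\rm I}=P_\Omega[u-\alpha d],\qquad u^+_{\rm II}=P_\Omega[u-\alpha\beta F(\tilde v)].\tag{4}$$

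Tao's application is the separated problem, in which $\Omega$ is a box and $F(x)=F_1(x)+Ax+q$ with $F_1$ monotone and componentwise. The choice $\xi=\beta A(\tilde v-u)$ then splits Eq.(2) into scalar problems. Suppose that

$$\|A\|\le1,\qquad x^{\rm T}Ax\ge\|x\|^2/\kappa,\quad\forall x.\tag{5}$$

Then both algorithms halve the error in $O(\kappa)$ iterations (Lemma 1), and each iteration is fully parallel.

Behind the comparison of two directions lies a larger question. How much could be gained from any other direction, from a large $\beta$ with a better inner solver, or from any other use of the separated structure? We study it for the simplest constrained member of the class:

$$\text{(LCP)}\qquad x\ge0,\quad Ax+q\ge0,\quad x^{\rm T}(Ax+q)=0.\tag{6}$$

For symmetric $A$ this is convex quadratic minimization over the orthant.

The classical lower bounds do not answer the question. They concern algorithms that see the problem through an oracle, either sequentially (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021) or in parallel (Nemirovski, 1994; Diakonikolas and Guzmán, 2020). An affine map is revealed by one round of $N+1$ queries. Without the sign constraints, the problem is then solved in polylogarithmic parallel time for every $\kappa$ (Csanky, 1976).

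Reading the matrix also helps for some constrained problems. Laplacian instances can be solved with nearly linear work (Chen *et al.*, 2021), and symmetric M-matrix instances with about $N^{1/3}$ Newton steps (Vladu, 2025). Recent bounds on Newton steps for more general LCP are given in (Ma *et al.*, 2026).

On the side of hardness, linear programming is P-hard (Dobkin *et al.*, 1979), and Kalai *et al.*(2016) used proof systems to obtain conditional hardness of approximating it in small space. These results do not determine the dependence on $\kappa$. A gate-by-gate encoding of a circuit can amplify errors by a constant factor at each level, so its hardness lies in the number of bits requested.

We give an encoding in which the depth of the circuit goes into $\kappa$, almost without loss. Let $2^{-\ell}$ be the accuracy, and let $\tilde O$ hide factors polylogarithmic in the input length. For parallel algorithms with quasi-polynomial work and each $0\le a<1$, we will prove that the following are equivalent:

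- circuits of depth $D$ can be evaluated in time $\tilde O(D^a)$;
- Eq.(6) under Eq.(5) can be solved in time $\tilde O((\kappa\ell)^a)$;
- its symmetric case can be solved in time $\tilde O((\sqrt\kappa\,\ell)^a)$.

This equivalence is unconditional. We also prove that all three statements fail for every $a<1$, already at constant accuracy, under the following unproved hypothesis.

**Hypothesis H** For some $\delta>0$, some problem in P has no parallel algorithm with quasi-polynomial work and time $O(n^\delta)$ on inputs of length $n$.

Hypothesis H holds, for example, if some problem in P cannot be solved in space $O(n^\delta)$ for some $\delta>0$. Under it, Algorithms I and II both have the optimal exponent of $\kappa$. Our instances have quasi-polynomial dimension. The lower bounds therefore concern running times that are polylogarithmic in the dimension, and do not exclude bounds such as $N^{1/3}$.

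Section 2 fixes the model and introduces nonexpansive networks. Section 3 constructs a shallow network that recovers a matrix from its sketches, and Section 4 uses it to simulate circuits. Section 5 proves the main results. Section 6 applies them to inner solvers, Newton-type methods and Gauss-Seidel sweeps. Borrowed ideas are credited in the remarks after the proofs.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $|\cdot|$ acts componentwise on vectors, and $e_v$ is the coordinate vector with index $v$.

## PRELIMINARIES

A *parallel algorithm* is a family of Boolean circuits of fan-in two that can be printed in space $(\log n)^{O(1)}$. There is one circuit for each input length $n$ and each value of the integer parameters, which are part of the input and written in unary. *Time* means depth. The size, or *work*, is automatically at most $2^{(\log n)^{O(1)}}$. Up to polylogarithmic factors, this model includes the usual deterministic algorithms with polynomially many processors.

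We use two standard facts (Borodin, 1977). A function computable in polylogarithmic space has a parallel algorithm with polylogarithmic time. Conversely, parallel time $t$ can be simulated in space $O(t)+(\log n)^{O(1)}$.

We compare two problems.

- *Circuit evaluation.* Given a circuit of NAND gates with $S\ge2$ nodes, values for its inputs, and a bound $1\le D\le S$ on its depth, find the value of its output.
- *LCP.* Given integers $\kappa\ge2$ and $\ell\ge1$, and dyadic data $(A,q)$ satisfying Eq.(5) and $\|q\|_\infty\le1$, find $x$ with $\|x-x^*\|_\infty\le2^{-\ell}$.

The solution $x^*$ is unique. Since $x^{*\rm T}(Ax^*+q)=0$, it satisfies $\|x^*\|\le\kappa\sqrt N$.

The first lemma is the standard contraction estimate of (Tao, 2007), with strong monotonicity retained.

**Lemma 1** Let $F$ be strongly monotone with modulus $1/\kappa$, let Eqs.(2) and (3) hold, and let $0<\alpha\le(1-\nu)/(1+\mu)^2$. Then both corrections in Eq.(4) satisfy

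$$\|u^+-x^*\|^2\le\Big(1-\alpha\min\Big\{\frac{1-\nu}2,\frac\beta\kappa\Big\}\Big)\|u-x^*\|^2.\tag{7}$$

**Proof** Write $u^+=P_\Omega[u-\alpha g]$, where $g=d$ or $g=\beta F(\tilde v)$. By Eq.(2), $(d-\beta F(\tilde v))^{\rm T}(w-\tilde v)\le0$ for all $w\in\Omega$. Also $F(\tilde v)^{\rm T}(\tilde v-x^*)\ge\|\tilde v-x^*\|^2/\kappa$. Taking $w=x^*$ for the first direction and $w=u^+$ for the second gives

$$g^{\rm T}(u^+-x^*)\ge d^{\rm T}(u^+-\tilde v)+(\beta/\kappa)\|\tilde v-x^*\|^2.$$

The projection inequality for $u^+$ and Eq.(3) now yield

$$\begin{aligned}\|u-x^*\|^2-\|u^+-x^*\|^2&\ge\|u-u^+\|^2+2\alpha g^{\rm T}(u^+-x^*)\\&\ge2\alpha d^{\rm T}(u-\tilde v)-\alpha^2\|d\|^2+(2\alpha\beta/\kappa)\|\tilde v-x^*\|^2\\&\ge\alpha(1-\nu)\|u-\tilde v\|^2+(2\alpha\beta/\kappa)\|\tilde v-x^*\|^2.\end{aligned}$$

Finally use $\|u-x^*\|^2\le2\|u-\tilde v\|^2+2\|\tilde v-x^*\|^2$. ∎

For the separated predictor under Eq.(5), one may take $\beta=\nu=1/2$, $\mu=1$ and $\alpha=1/8$.

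We now introduce the intermediate object of the reduction. A *layer* is a map

$$z\mapsto|Wz+\tau|-\tau,\tag{8}$$

where $\|W\|\le1$, each row and column of $W$ has at most two nonzero entries, and the *thresholds* $\tau_i$ lie in $[0,1]$. A *network* is a composition of layers. Its *depth* is the number of layers, and its *width* is the largest dimension that occurs.

A network is nonexpansive and fixes $0$, so it maps the unit ball into the unit ball. On that ball, a coordinate with $\tau_i=1$ is simply $(Wz)_i$. For $u,v$ in the unit ball, we say that a network $\mathcal N$ *takes $u$ to $v$ with error $\epsilon$* if $\|\mathcal N(u)-v\|\le\epsilon$.

**Lemma 2**

(a) Errors add under composition.

(b) Let $\mathcal N_i$ take $u_i$ to $v_i$ with error $\epsilon_i$, and let $c_i>0$ with $\sum c_i^2=1$. Then a network depending only on the $\mathcal N_i$ and $c_i$ takes $\bigoplus c_iu_i$ to $\bigoplus c_iv_i$ with error $(\sum c_i^2\epsilon_i^2)^{1/2}$. Its depth is the largest of the depths, and its width is at most the sum of the widths.

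(c) The following linear maps, and block-diagonal combinations of them, are realized exactly on the unit ball:

- permutations, sign changes, insertion of zeros, deletion of coordinates and disjoint plane rotations, in depth $1$;
- $t\mapsto tc$ and $z\mapsto c^{\rm T}z$, for a positive unit vector $c\in\mathbb R^k$, in depth $O(1+\log k)$;
- the Hadamard transform $He_u=2^{-k/2}\sum_{v\in\mathbb F_2^k}(-1)^{\langle u,v\rangle}e_v$, in depth $k$.

(d) For any map $\phi:V\to V'$ of finite sets, a network of depth $O(1+\log|V|)$ and width $O(|V|+|V'|)$ takes every $e_v$ exactly to $e_{\phi(v)}$.

**Proof** Part (a) follows from nonexpansiveness.

For (b), multiplying all thresholds of $\mathcal N_i$ by $c_i$ gives the network $z\mapsto c_i\mathcal N_i(z/c_i)$. Place these networks side by side and pad them with identity layers.

For (c), use thresholds equal to $1$. The map $t\mapsto tc$ is a balanced binary tree of isometries $t\mapsto(t\cos\vartheta,t\sin\vartheta)$, and $z\mapsto c^{\rm T}z$ is its transpose. The map $H$ is a product of $k$ orthogonal butterfly matrices.

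For (d), the identity

$$\max\{s,t\}=\frac1{\sqrt2}\Big(\frac{s+t}{\sqrt2}+\Big|\frac{s-t}{\sqrt2}\Big|\Big)$$

computes a maximum in two layers. Take the maximum over each fibre of $\phi$ by a binary tree, and output $0$ for an empty fibre. ∎

For a surjection $\pi$ of finite sets, we call the isometry $e_v\mapsto|\pi^{-1}(v)|^{-1/2}\sum_{\pi(v')=v}e_{v'}$ *spreading* along $\pi$, and its transpose *collecting*. Both are covered by (c). We call the operation in (d) *relabelling*.

For a function $v$ from a finite set $\Gamma$ to a finite set, define the unit vector

$$[\omega;\,v(\omega)]=|\Gamma|^{-1/2}\bigoplus_{\omega\in\Gamma}e_{v(\omega)}.\tag{9}$$

## PRELIMINARY ANALYSIS FOR MATRIX SKETCHES

In this section and the next, matrices that index coordinates have entries in $\mathbb F_2$, and $\langle Z,M\rangle=\operatorname{tr}(Z^{\rm T}M)$. We want to recover a $2r\times2r$ matrix $M$ from $[X;XM]$, where $X$ ranges over all $r\times2r$ matrices. The depth must be polynomial in $r$, and the error exponentially small in $r$.

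Let $\mathcal R_{s,k}$ be the set of $s\times s$ matrices of rank $k$. For an $s\times s$ matrix $M$, put

$$\psi_{s,k}(M)=|\mathcal R_{s,k}|^{-1/2}\sum_{Z\in\mathcal R_{s,k}}(-1)^{\langle Z,M\rangle}e_Z,\qquad\eta_s=2^{1-s/2}.\tag{10}$$

All networks in this section are independent of $M$.

**Lemma 3** Let $s\ge2$ and $k\in\{s-1,s\}$. There are two networks of depth $O(s^2)$ and width $2^{s^2+1}$ such that, for every $M$, the first takes $\psi_{s,k}(M)$ to $e_M$ and the second takes $e_M$ to $\psi_{s,k}(M)$. Both have error $\eta_s$.

**Proof** Write $\mathcal R=\mathcal R_{s,k}$, $\psi=\psi_{s,k}(M)$, $\eta=\eta_s$ and $\rho=|\mathcal R|/2^{s^2}$.

We first show that $\rho\ge1/4$. For $k=s$,

$$\rho=\prod_{i=1}^s(1-2^{-i})\ge\tfrac12\Big(1-\sum_{i\ge2}2^{-i}\Big)=\tfrac14.$$

For $k=s-1$, choosing the row space and the column space gives

$$|\mathcal R|=(2^s-1)^2|GL_{s-1}|\ge(2^s-1)2^{s-1}|GL_{s-1}|=|GL_s|.$$

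Next let $g(C)$ be the mean of $(-1)^{\langle Z,C\rangle}$ over $Z\in\mathcal R$. Then $g(0)=1$, and Parseval's identity gives $\sum_Cg(C)^2=1/\rho\le4$. The function $g$ is invariant under left multiplication by $GL_s$. The orbit of a nonzero $C$ has at least $2^s-1$ elements, because a nonzero column can be sent to any nonzero vector. Therefore

$$|g(C)|\le\sqrt{3/(2^s-1)}\le\eta\le1,\qquad\forall C\ne0.\tag{11}$$

Take two copies of the space indexed by all $s\times s$ matrices. Let $\iota$ embed $\mathbb R^{\mathcal R}$ in the first copy. With $c=1/(2\sqrt\rho)\le1$ and $c'=\sqrt{1-c^2}$, define

$$Q=\begin{pmatrix}cH&-c'H\\c'H&cH\end{pmatrix},\qquad J=Q\iota,\qquad R=2JJ^{\rm T}-I=Q(2\iota\iota^{\rm T}-I)Q^{\rm T}.$$

Here $J$ is an isometry and $R$ is an orthogonal involution. By Lemma 2(c), the maps $J$, $J^{\rm T}$ and $R$ have depth $O(s^2)$.

Put $v=J\psi$ and $e=(e_M,0)$. In the first copy, the coordinate of $v$ at $C$ is $g(M+C)/2$. It equals $1/2$ at $C=M$, and by Eq.(11) it has absolute value at most $\eta/2$ elsewhere. Moreover $J^{\rm T}e=c\sqrt\rho\,\psi=\psi/2$. Hence

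$$Re=v-e,\qquad R(v-e)=e.\tag{12}$$

The first network applies $J$, and then the map $t\mapsto\min\{t,\eta-t\}$ to each coordinate of the first copy. This map is a layer with threshold $\eta/2$ between two sign changes. It changes only the coordinate $M$, and produces $v-e+\eta e$. Applying $R$ and deleting the second copy gives $e_M$ with error $\eta$.

The second network forms $Re=v-e$ and applies $t\mapsto\max\{t,-\eta-t\}$ in the first copy. This produces $v-\eta e$. Applying $J^{\rm T}$ gives $\psi$ with error at most $\eta$. ∎

**Lemma 4** For $1\le k<s$, a network of depth $O(s^2)$ and width $2^{O(s^2)}$ takes $\psi_{s,k}(M)$ to $\psi_{s,k+1}(M)$ with error $2\eta_{k+1}$, for every $M$.

**Proof** Let $\mathcal P$ be the set of pairs $(U,V)$ of $s\times(k+1)$ matrices of full column rank. For $j\in\{k,k+1\}$, consider the map

$$\mathcal P\times\mathcal R_{k+1,j}\to\mathcal R_{s,j},\qquad(U,V,Z)\mapsto UZV^{\rm T}.$$

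It commutes with the action of $GL_s\times GL_s$, which is transitive on $\mathcal R_{s,j}$. So it is onto, and its fibres have equal size. Let $E_j$ denote spreading along it. Since $\langle UZV^{\rm T},M\rangle=\langle Z,U^{\rm T}MV\rangle$, we have

$$E_j\psi_{s,j}(M)=|\mathcal P|^{-1/2}\bigoplus_{(U,V)\in\mathcal P}\psi_{k+1,j}(U^{\rm T}MV).\tag{13}$$

Apply $E_k$. In each block, Lemma 3 takes $\psi_{k+1,k}(U^{\rm T}MV)$ to $e_{U^{\rm T}MV}$, and then to $\psi_{k+1,k+1}(U^{\rm T}MV)$. By Lemma 2(a) and (b), we obtain $E_{k+1}\psi_{s,k+1}(M)$ with error $2\eta_{k+1}$. Finish by applying $E_{k+1}^{\rm T}$. ∎

**Theorem 1** For $r\ge1$, a network of depth $O(r^3)$ and width $2^{O(r^2)}$ takes $[X;XM]$ to $e_M$ with error $17\cdot2^{-r/2}$, for every $2r\times2r$ matrix $M$.

**Proof** Put $s=2r$. Applying $H$ in each block of $[X;XM]$ gives

$$2^{-rs}\sum_{X,L\in\mathbb F_2^{r\times s}}(-1)^{\langle X^{\rm T}L,M\rangle}e_{(X,L)}.$$

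Collect along $(X,L)\mapsto X^{\rm T}L$. For uniform $X$ and $L$, the distribution of $X^{\rm T}L$ is invariant under $GL_s\times GL_s$. The result is therefore exactly

$$\bigoplus_{k=0}^r\sqrt{p_k}\,\psi_{s,k}(M),\qquad p_k=\Pr[\operatorname{rank}X^{\rm T}L=k].\tag{14}$$

In the block with index $k\ge1$, raise the rank to $s$ by repeated use of Lemma 4, and then apply Lemma 3. This has depth $O(s^3)$, and takes $\psi_{s,k}(M)$ to $e_M$ with error

$$2\sum_{j=k+1}^s\eta_j+\eta_s\le\Big(\frac4{\sqrt2-1}+2\Big)2^{-k/2}\le12\cdot2^{-k/2}.$$

For $k=0$, the zero network satisfies the same final bound. By Lemma 2(b), we reach $\bigoplus_k\sqrt{p_k}\,e_M$ with error $12(\sum_kp_k2^{-k})^{1/2}$. The map $(z_k)_k\mapsto\sum_k\sqrt{p_k}z_k$ from Lemma 2(c) sends this vector to $e_M$.

It remains to bound the sum. Let $u$ be uniform in $\mathbb F_2^s$ and independent of $X,L$. Considering in turn $u=0$, $Lu=0$ and $X^{\rm T}(Lu)=0$, we get

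$$\sum_kp_k2^{-k}=\Pr[X^{\rm T}Lu=0]\le2^{-s}+2^{-r}+2^{-s}\le2\cdot2^{-r}.$$

Since $12\sqrt2<17$, the assertion follows. ∎

**Remark 1** Eq.(12) is one step of Grover's search in the exact case of success probability $1/4$ (Grover, 1996; Boyer *et al.*, 1998). A componentwise absolute value replaces the oracle, because the wanted coordinate is the only large one. This step needs a set of constant density, whereas matrices of rank at most $r$ are exponentially rare. Lemma 4 removes the difficulty: within each block of Eq.(13), two consecutive ranks both have constant density.

## PRELIMINARY ANALYSIS FOR CIRCUITS

A *table of order $m$* is a function $h:\{0,1\}^m\to\mathbb F_2$. For a tuple $Y=(Y_j^0,Y_j^1)_{j=1}^m$ of square matrices of equal size, define

$$f_h(Y)=\sum_{i\in\{0,1\}^m}h(i)\,Y_1^{i_1}Y_2^{i_2}\cdots Y_m^{i_m}.$$

The superscripts are indices, not powers. We encode $h$ by the unit vector

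$$\Psi(h)=[X;\,f_h(X)],\tag{15}$$

where $X$ ranges over all such tuples of $r\times r$ matrices. Let $E$ be the $r\times2r$ matrix $(I\ \ I)$.

The next lemma passes from evaluations at all $r\times r$ matrices to evaluations at any prescribed matrices of twice that size.

**Lemma 5** Let $\Gamma$ be a set with $\log|\Gamma|=O(mr^2)$. For each $\omega\in\Gamma$, let $Y(\omega)$ be a tuple of $2r\times2r$ matrices. There is a network of depth $O(mr^3)$ and width $2^{O(mr^2)}$ that takes $\Psi(h)$ to $[\omega;\,Ef_h(Y(\omega))]$ with error $17m2^{-r/2}$, for every table $h$ of order $m$.

**Proof** For $0\le j\le m$, define the $r\times2r$ matrix

$$C_j=\sum_ih(i)\,X_{j+1}^{i_{j+1}}\cdots X_m^{i_m}\,E\,Y_1^{i_1}\cdots Y_j^{i_j},$$

and the vector $\Psi_j=[(\omega,X_{j+1},\dots,X_m);\,C_j]$. Since $C_0=f_h(X)E$, spreading over $\omega$ and relabelling take $\Psi(h)$ exactly to $\Psi_0$. The target is $\Psi_m$.

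To pass from $\Psi_{j-1}$ to $\Psi_j$, fix $(\omega,X_{j+1},\dots,X_m)$ and put

$$M^b=\sum_{i:\,i_j=b}h(i)\,X_{j+1}^{i_{j+1}}\cdots X_m^{i_m}\,E\,Y_1^{i_1}\cdots Y_{j-1}^{i_{j-1}},\qquad M=\begin{pmatrix}M^0\\M^1\end{pmatrix}.$$

The $2r\times2r$ matrix $M$ does not depend on $X_j$, and

$$C_{j-1}=(X_j^0\ \ X_j^1)\,M,\qquad C_j=M^0Y_j^0+M^1Y_j^1.\tag{16}$$

By the first identity, the corresponding normalized block of $\Psi_{j-1}$ is the input vector of Theorem 1. We take it to $e_M$ with error $17\cdot2^{-r/2}$. By the second identity, a relabelling that depends only on $\omega$ takes $e_M$ to $e_{C_j}$.

Lemma 2(b) performs this in all blocks with the same error bound. Summing over $j$ completes the proof. ∎

**Theorem 2** From a circuit evaluation instance with parameters $S,D$ and value $\chi\in\{0,1\}$, one can construct in space $(\log S)^{O(1)}$ a unit vector $z_0$ and a network with

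$$\text{depth }T=O(D\log^5S),\qquad\text{width }2^{O(\log^3S)}.$$

On input $z_0$, a designated coordinate of the last layer is within $1/10$ of $\chi$. That coordinate has threshold $0$. All coefficients are signed square roots of rationals.

**Proof** Label the nodes by strings of length $m=\lceil\log_2(S+1)\rceil$, and reserve one more label $o$ for the constant $1$. A table $h$ assigns a bit to each label. Initially the inputs and $o$ have their values, and all other entries are $0$.

Update all labels simultaneously as follows. A gate $i$ with predecessors $j,k$ receives $h(o)h(o)+h(j)h(k)$. Every other label $i$ receives $h(i)h(i)$. After $D$ updates, every node has its correct value. The update has the form

$$h^+(i)=\sum_{j,k}c_{ijk}\,h(j)h(k)\tag{17}$$

with known coefficients in $\mathbb F_2$. Define a table $c$ of order $3m$ by $c(i,\bar k,\bar j)=c_{ijk}$, where the bar reverses a string. We apply Lemma 5 in three ways.

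*Product.* Let $\omega=(X',Y',Y'')$ range over tuples of $r\times r$ matrices of orders $3m,m,m$. Put $Y_j^b=\operatorname{diag}(Y_j'^{\,b},Y_j''^{\,b})$. Then $Ef_h(Y)=(f_h(Y')\ \ f_h(Y''))$. Relabel this value as

$$f_c(X')f_h(Y')f_h(Y'')=f_{c\otimes h\otimes h}(\omega).$$

Thus we take $\Psi(h)$ to $\Psi(c\otimes h\otimes h)$.

*Contraction.* Let $g$ be a table, and define $g'$ by summing over equal values of two adjacent indices $l,l+1$:

$$g'(\ldots)=g(\ldots,0,0,\ldots)+g(\ldots,1,1,\ldots).$$

Let $\omega$ range over tuples of $r\times r$ matrices for the remaining indices, and put $Y_j^b=\operatorname{diag}(\omega_j^b,0)$ for those indices. For $b,b'\in\{0,1\}$, let $I_{bb'}$ be the $2\times2$ block matrix whose only nonzero block is $I$, in position $(b,b')$. Put $Y_l^b=I_{0b}$ and $Y_{l+1}^b=I_{b0}$. Then $Y_l^bY_{l+1}^{b'}=\delta_{bb'}I_{00}$, and so $Ef_g(Y)=(f_{g'}(\omega)\ \ 0)$. After relabelling, we have taken $\Psi(g)$ to $\Psi(g')$.

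*Reading.* Let $\Gamma$ be a single point and $Y_j^b=\delta_{b,i_j}I$. Then $Ef_h(Y)=h(i)E$. After relabelling, we have taken $\Psi(h)$ to $e_{h(i)}\in\mathbb R^2$.

The table $c\otimes h\otimes h$ is indexed by $(i,\bar k,\bar j,j',k')$. Working outwards from the junction of $\bar j$ and $j'$, we impose $j=j'$ by $m$ adjacent contractions. Another $m$ contractions impose $k=k'$. By Eq.(17), the resulting table is $h^+$.

Let $z_0$ encode the initial table. Perform $D$ updates and read the output node. This uses Lemma 5 at most $D(2m+1)+1\le4Dm$ times, on tables of order at most $5m$. The total error is at most $340Dm^22^{-r/2}$. It is at most $1/10$ for

$$r=\lceil2\log_2(3400Dm^2)\rceil=O(\log S).$$

A last layer takes the absolute value of the coordinate indexed by $1$. The depth is $O(Dm^2r^3)$ and the width is $2^{O(mr^2)}$. By padding, we may assume that all layers have the same dimension, and that this dimension and $T\ge2$ depend only on $S$ and $D$.

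Finally we check the space bound. Every coordinate is indexed by a string of $O(\log^3S)$ bits. Ranks, matrix products, values of $f_c$, entries of $z_0$, sizes of fibres and positions within fibres are all found by arithmetic on, or enumeration of, such strings. Each coefficient is a signed square root of a product of boundedly many ratios of the resulting counts. So polylogarithmic space suffices. ∎

**Remark 2** Read backwards, Eq.(16) is a round of an interactive proof in which a claim about $M$ is compressed by the test of Freivalds (1977). The level-by-level treatment of a circuit follows the sum-check tradition (Lund *et al.*, 1992; Goldwasser *et al.*, 2015). Vectors of the form Eq.(9) are the fingerprints of (Buhrman *et al.*, 2001). Our networks are close to comparator circuits (Mayr and Subramanian, 1992) and to the norm-constrained networks of (Anil *et al.*, 2019). The added ingredient is Theorem 1, whose depth is only polylogarithmic in the inverse error. A polynomial dependence there would lose the sharp exponents below.

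## MAIN THEORETICAL RESULT

We first turn the network into a complementarity problem. Call a matrix *sparse* if each row and column has at most $31$ nonzero entries.

**Theorem 3** Let $S,D,\chi,T$ be as in Theorem 2. Let $K$ be an integer with $2\le K\le T$, and put $\theta=1-1/K$. One can construct in space $(\log S)^{O(1)}$ an LCP instance of dimension $2^{O(\log^3S)}$ with $\kappa=96K$. Its matrix is lower triangular, with at most five nonzero entries in each row and column. A designated coordinate of its solution satisfies

$$|x^*_{\rm out}-\theta^T\chi|\le\theta^T/8.\tag{18}$$

**Proof** Let $z_j=|W_jz_{j-1}+\tau_j|-\tau_j$, $1\le j\le T$, be the states of the network. Put

$$u_j=\theta^j(W_jz_{j-1}+\tau_j),\qquad y_j^*=|u_j|=\theta^j(z_j+\tau_j).$$

Define $B$ by $(By)_1=0$ and $(By)_j=\theta W_jy_{j-1}$ for $j\ge2$. Define $b$ by $b_1=u_1$ and $b_j=\theta^j(\tau_j-W_j\tau_{j-1})$ for $j\ge2$. Then $\|B\|\le\theta$, $\|b\|_\infty\le3$ and $u=By^*+b$.

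In the variables $x=(p,y)$, consider the data

$$A_0=\begin{pmatrix}\frac12I&B\\-I&I-B\end{pmatrix},\qquad q_0=\begin{pmatrix}b\\-b\end{pmatrix}.\tag{19}$$

At $\bar x=(|u|-u,\,|u|)\ge0$ we have $A_0\bar x+q_0=((|u|+u)/2,\,0)$. This vector is nonnegative and orthogonal to $\bar x$, so $\bar x$ solves the LCP.

The entries of $u$ lie in $[-1,2]$, so $\|\bar x\|_\infty\le2$. By Theorem 2, the designated coordinate of $y_T^*$ is within $\theta^T/10$ of $\theta^T\chi$. In the order $p_1,y_1,p_2,y_2,\ldots$, the matrix $A_0$ is lower triangular, and it has the stated sparsity.

The norms of the four blocks give $\|A_0\|\le(\frac14+1+1+4)^{1/2}=5/2$. For arbitrary $x=(p,y)$, put $\zeta=y-By-p$. Expanding shows that

$$x^{\rm T}A_0x=\tfrac12\|\zeta\|^2+\tfrac12\big(\|y\|^2-\|By\|^2\big)\ge\frac{\|\zeta\|^2+\|y\|^2}{2K}\ge\frac{\|x\|^2}{12K}.\tag{20}$$

The last step uses $\|p\|^2\le(2\|y\|+\|\zeta\|)^2\le5(\|y\|^2+\|\zeta\|^2)$.

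Obtain $(A,q)$ by approximating the nonzero entries of $(A_0/4,q_0/4)$ within $\epsilon$ by dyadic numbers. Then $\|A-A_0/4\|\le5\epsilon$. If $5\epsilon\le1/(96K)$, we have $\|q\|_\infty\le1$, and Eq.(5) holds with $\kappa=96K$. Adding the variational inequalities for $\bar x$ and for the new solution $x^*$ gives

$$\|x^*-\bar x\|\le\kappa\,\|(A-A_0/4)\bar x+q-q_0/4\|\le11\kappa\epsilon\sqrt N.$$

With $O(T+\log N)$ bits per entry, the right side is at most $\theta^T/40$. This proves Eq.(18). Products and square roots can be computed to that precision in space polylogarithmic in $S$. ∎

**Theorem 4** Theorem 3 also holds with a sparse symmetric matrix in place of the triangular one, and with $\kappa=O(K^2)$.

**Proof** Take $(A,q)$ from Theorem 3. Let $\sigma$ be a power of two with $1/(192K)<\sigma\le1/(96K)$, and consider

$$\varphi(x,w)=\tfrac12\|Ax+q-w\|^2+\sigma x^{\rm T}w,\qquad x,w\ge0.\tag{21}$$

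This function is nonnegative on the orthant, and vanishes there exactly at $(x^*,Ax^*+q)$.

The quadratic form of its Hessian is $\|Ax-w\|^2+2\sigma x^{\rm T}w$, which is at most $3\|(x,w)\|^2$. With $\zeta=w-Ax$, the form equals

$$\begin{aligned}\|\zeta\|^2+2\sigma x^{\rm T}\zeta+2\sigma x^{\rm T}Ax&\ge\|\zeta\|^2-2\sigma\|x\|\|\zeta\|+2\sigma^2\|x\|^2\\&\ge\tfrac13\big(\|\zeta\|^2+\sigma^2\|x\|^2\big)\ge\tfrac19\sigma^2\|(x,w)\|^2.\end{aligned}$$

The linear term $(A^{\rm T}q,-q)$ has entries of absolute value at most $\sqrt5$. Thus the optimality conditions of $\varphi/4$ form a symmetric LCP instance with $\kappa=36/\sigma^2$. The Hessian has blocks $A^{\rm T}A$, $\sigma I-A^{\rm T}$, $\sigma I-A$ and $I$, so it is sparse. ∎

We can now compare the classical methods with all parallel algorithms.

**Theorem 5** Fix $0\le a<1$. For parallel algorithms as defined in Section 2, the following statements are equivalent.

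(i) Circuit evaluation can be done in time $\tilde O(D^a)$.

(ii) LCP can be solved in time $\tilde O((\kappa\ell)^a)$.

(iii) LCP with a sparse lower triangular matrix and $\ell=4$ can be solved in time $\tilde O(\kappa^a)$.

(iv) LCP with a symmetric matrix can be solved in time $\tilde O((\sqrt\kappa\,\ell)^a)$.

(v) LCP with a sparse symmetric matrix and $\ell=4$ can be solved in time $\tilde O(\kappa^{a/2})$.

**Proof** Clearly (ii) implies (iii), and (iv) implies (v).

Assume (iii) or (v). Apply Theorem 3 or Theorem 4, respectively, with $K=T$. Then $1/4\le\theta^T<1/2$. By Eq.(18), $x^*_{\rm out}\ge7/32$ if $\chi=1$, and $x^*_{\rm out}<1/16$ if $\chi=0$. Comparing a $1/16$-approximation with $1/8$ therefore determines $\chi$.

The reduction takes polylogarithmic time, and the logarithm of its output length is $O(\log^3S)$. The total time is $T^a(\log S)^{O(1)}=\tilde O(D^a)$, which is (i).

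Now assume (i). Run Algorithm II from $0$ with $\beta=1/2$, $\alpha=1/8$ and $\xi=\beta A(\tilde v-u)$. By Lemma 1, $O(\kappa(\ell+\log n))$ iterations suffice. Each iteration consists of fixed rational affine maps and positive parts. In exact arithmetic, the bit lengths grow additively and remain polynomial in $n$.

The whole run is thus a uniform circuit of polynomial size and depth $\tilde O(\kappa\ell)$. Convert it to NAND gates, and evaluate all its output bits simultaneously by (i). This proves (ii).

For symmetric $A$, put $k=\lceil\sqrt\kappa\rceil$ and $x^0=y^0=0$, and use Nesterov's accelerated iteration

$$x^{j+1}=P_{\mathbb R_+^N}[y^j-Ay^j-q],\qquad y^{j+1}=x^{j+1}+\frac{k-1}{k+1}(x^{j+1}-x^j).$$

The function $f(x)=\frac12x^{\rm T}Ax+q^{\rm T}x$ is $1$-smooth and $k^{-2}$-strongly convex. By (Beck, 2017, Theorem 10.42),

$$f(x^j)-f(x^*)\le(1-1/k)^j\Big(f(0)-f(x^*)+\frac{\|x^*\|^2}{2k^2}\Big).$$

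Since $f(0)-f(x^*)=\frac12x^{*\rm T}Ax^*$, this gives $\|x^j-x^*\|^2\le2\kappa(1-1/k)^j\|x^*\|^2$. The run is again a uniform circuit of polynomial size, now of depth $\tilde O(\sqrt\kappa\,\ell)$. Applying (i) proves (iv). ∎

**Theorem 6** If the statements of Theorem 5 hold for one $a<1$, then they hold for every $a\in(0,1)$. In that case, for every $\delta>0$, each problem in P can be solved in parallel time $O(n^\delta)$ and in space $O(n^\delta)$. Consequently, under Hypothesis H, all five statements are false for every $a<1$.

**Proof** Suppose that (i) holds with an exponent $a<1$, which we may increase to a rational number. The evaluator for parameters $(S,D)$ is itself a circuit. Its size is $S'=2^{(\log S)^{O(1)}}$ and its depth is $D'=D^a(\log S)^{O(1)}$. Its description, with the input attached, can be produced in polylogarithmic space.

Give that description to the evaluator for $(S',D')$. Since $\log S'$ is polylogarithmic in $S$, the resulting parallel algorithm takes time $D^{a^2}(\log S)^{O(1)}$. A fixed number of repetitions brings the exponent below any prescribed positive number. Theorem 5 transfers this to the other statements.

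A problem in P has uniform circuits of size and depth $O(n^k)$ for some $k$. Taking $0<a<\delta/k$ gives parallel time $O(n^\delta)$, and hence space $O(n^\delta)$. ∎

**Remark 3** Unconditionally, the infimum of the attainable exponents of $\kappa$ is either $1$ or $0$. In the symmetric case it is correspondingly $1/2$ or $0$. Some hypothesis is unavoidable at present: by Theorem 5, excluding even $a=0$ would prove ${\rm P}\ne{\rm NC}$.

**Remark 4** For general $K$ in Theorem 3, we have $\theta^T\ge4^{-T/K}$, so $\ell=\lceil2T/K\rceil+2$ bits determine $\chi$. Thus $\kappa\ell=O(T)$ for every choice of $K$, and similarly $\sqrt\kappa\,\ell=O(T)$ in Theorem 4. The depth of the circuit can be divided freely between conditioning and accuracy.

**Remark 5** Geometric damping along a computation, and repeated use of a hypothetical $\kappa^{1-\delta}$ solver, appear in the hardness proof for quantum linear system algorithms in (Harrow *et al.*, 2009). Relating a polynomial speedup of one problem to a speedup of all of P is the idea of strict P-completeness (Condon, 1994). Minimizing Eq.(21) over $w$ gives a multiple of the regularized gap function of Fukushima (1992).

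## CONSEQUENCES FOR IMPLEMENTATION

By Lemma 1, a large $\beta$ reduces the number of outer iterations. One may hope that the loose criterion Eq.(3) makes such a step cheap. Under Hypothesis H, its worst-case parallel cost is essentially linear in $\beta$.

**Theorem 7** Assume Hypothesis H, and fix $0<\nu<1\le\mu$ and $0\le a<1$. Let $\Omega=\mathbb R_+^N$ and $F(x)=Ax+q$, with $A$ monotone and $\|A\|\le1$. No parallel algorithm, given dyadic $A$, $q$, $u\in\Omega$ and an integer $\beta\ge1$, always returns a rational pair $(\tilde v,\xi)$ satisfying Eqs.(2) and (3) in time $\tilde O(\beta^a)$.

**Proof** Suppose that such an algorithm exists. On an LCP instance, start from $u=0$ and use it with $\beta=\kappa$. Follow each call by either correction, with a fixed rational $\alpha$ allowed by Lemma 1. By Eq.(7), each step reduces the error by a factor $\rho<1$ that depends only on $\nu$ and $\alpha$.

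Round each new iterate down to multiples of a power of two $\epsilon$. After $j$ steps the error is at most

$$\rho^j\kappa\sqrt N+\epsilon\sqrt N/(1-\rho).$$

This is at most $1/16$ with $j=O(\log n)$ and $\log(1/\epsilon)=O(\log n)$. Hence statement (iii) of Theorem 5 holds, contrary to Theorem 6. ∎

**Example 1** Consider any deterministic iterative method whose iterations consist of polylogarithmically many matrix products, linear system solves, sorts and componentwise rational operations or comparisons. Assume that the matrices have polynomial size and the numbers have polynomial length. This describes the usual iterations of semismooth Newton, active-set, interior point and Douglas-Rachford methods in finite precision.

Each such iteration takes polylogarithmic parallel time; for linear systems, see (Csanky, 1976). Under Hypothesis H, the method therefore has no iteration bound $\tilde O(\kappa^{1-\delta})$ for LCP, and none of the form $\tilde O(\kappa^{1/2-\delta})$ for symmetric LCP, with $\delta>0$. This holds even for sparse matrices and accuracy $1/16$, although one linear solve would suffice without the sign constraints.

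**Example 2** Tao (2007) motivates the separated predictor by the advantage of Gauss-Seidel over Jacobi iteration. The matrix in Theorem 3 is lower triangular with positive diagonal. Hence the single projected Gauss-Seidel sweep

$$x_i=\max\Big\{0,\ -\Big(q_i+\sum_{j<i}A_{ij}x_j\Big)\Big/A_{ii}\Big\},\qquad i=1,\dots,N,$$

finds the exact solution in $O(N)$ arithmetic operations. Under Hypothesis H, no parallel algorithm reproduces this one sweep to accuracy $1/16$ in time $\tilde O(\kappa^{1-\delta})$. On these instances, the difficulty lies entirely in the dependence on the latest information.

## CONCLUSION

For strongly monotone linear complementarity problems, the product $\kappa\ell$ measures circuit depth, up to polylogarithmic factors and quasi-polynomial work. For symmetric problems the corresponding measure is $\sqrt\kappa\,\ell$. A polynomial improvement of either bound in this model is equivalent to a polynomial speedup of all circuits. Under Hypothesis H, therefore, no search direction, inner solver or use of linear algebra improves the exponent attained by Algorithms I and II, as long as the dependence on the dimension stays polylogarithmic.

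The instances are worst-case constructions, far too large for numerical experiments. Whether their dimension can be made polynomial in $S$ remains open. That would extend the lower bounds to running times with a factor $N^{o(1)}$.
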